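# The Least Core from Value Queries Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the least core of a monotone coalitional game can be computed exactly by evaluating coalitions, with no separation oracle. If the game has $n$ players and $k$ minimal coalitions, a randomized search finds a most under-compensated coalition with $O(n^3k)$ value queries. This holds even though identifying the minimal coalitions can take $2^{\Omega(k)}$ queries. We obtain the egalitarian least core with a number of queries linear in $k$, which is the optimal dependence, and the nucleolus in time polynomial in $n$ and $k$. We also determine the cost of an inaccurate reward model. With adversarial additive error $\eta$, polynomially many queries give a deficit within $O(\eta\log n)$ of optimal, and the factor $\log n$ is necessary.

## 1 Introduction

When a language model answers a question from retrieved documents, the platform may wish to pay the documents' creators. Harris, Prasad and Trockman [14] propose choosing the payments from the *least core*, which minimizes the largest amount by which any coalition of creators is underpaid. The platform has no description of the underlying game. It can only make *value queries*: run the model on a subset of the documents and grade the result.

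Two kinds of computational guarantee are given in [14]. The first protects most coalitions under a fixed sampling distribution, and it can be very weak. If the answer requires thirty particular documents, an allocation that pays those documents nothing satisfies all but a $2^{-30}$ fraction of the constraints.

The second guarantee is exact. It applies to monotone binary rewards and is polynomial in the number of *minimal winning coalitions* (MWCs), the irredundant sets of evidence for the answer. However, it assumes an oracle that returns a most underpaid coalition. The obvious way to build that oracle is to learn the MWCs, which takes exponentially many value queries even when there are few of them [2]. This leaves the following question.

> **Q:** *Can a platform that only evaluates coalitions compute an exact least-core allocation, when it cannot afford to discover which coalitions generate value?*

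We show that it can, for every monotone game with polynomially many minimal coalitions, whether rewards are binary or real-valued. The main ingredient is an exact separation oracle that makes $O(n^3k)$ value queries, where $k$ is the unknown number of minimal coalitions. No assumption is made on their sizes or overlaps. The oracle deletes creators one at a time and ranks partial solutions by a randomized estimate of their final deficit. The estimate is calibrated so that every minimal coalition generates a nearly critical branching process. No coalition can then attract many queries, while an optimal one is reached with inverse-polynomial probability.

From this oracle we compute the egalitarian least core and the nucleolus exactly. The exact Shapley value of the same class of games needs exponentially many queries.

We then allow every answer to be wrong by up to $\eta$, as with a learned reward model. With unlimited queries, this costs at most $2\eta$ in deficit [14]. With polynomially many queries, we show that the worst-case cost is $\Theta(\eta\log n)$.

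### 1.1 Related Work

Sampling methods for the core give guarantees for most coalitions under a distribution [4, 5, 14, 21]. Iterative and smoothed methods appear in [10, 17]. Yan and Procaccia [21] show that the nucleolus of a general game is hard to approximate from samples. Exact algorithms for structured games use an explicit representation or a separation oracle. Our nucleolus algorithm follows the scheme of Maschler, Peleg and Shapley [20] and its reduction to subspace avoidance by Könemann and Toth [19].

A monotone Boolean function can be learned with a number of membership queries polynomial in $n$ and the combined number of minimal true and maximal false points (see [6]). The latter can be exponential in $k$. Angluin and Chen [3] learn nearly uniform hypergraphs, at a cost exponential in the edge size. Certification algorithms [13] efficiently find some minimal true point, which need not be a cheapest one. In auction terminology our separation problem is a *demand query*, and value queries cannot efficiently simulate demand queries in general [7]. To our knowledge, no $\mathrm{poly}(n,k)$ query bound was known for finding a cheapest minimal true point, or for the least core.

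Branching processes that keep an optimum alive are used by Karger and Stein [16] and by Aldous and Vazirani [1]. Dividing a weight by a uniform random variable is the device behind priority sampling [8]. Our lower bound for inaccurate oracles hides a planted structure behind a symmetric function, a standard technique used, for example, by Hassidim and Singer [15].

## 2 Setting and Background

There is a set $N=\{1,\dots,n\}$ of creators, $n\ge2$, and a value function $v:2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$. We assume $v$ is *monotone*: $v(S)\le v(T)$ whenever $S\subseteq T$.

**Definition 2.1 (Minimal coalition).** A coalition $T$ is *minimal* if $v(T')<v(T)$ for every $T'\subsetneq T$. Let $\mathcal M$ be the family of minimal coalitions, including $\emptyset$, and let $k=|\mathcal M|$.

Every coalition contains a minimal coalition of the same value. For binary rewards, $\mathcal M$ consists of the MWCs and $\emptyset$. If $v(S)=\max\{a_j:T_j\subseteq S\}$ is an XOR bid with $r$ terms, then $k\le r+1$.

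For a vector $u\ge0$, write $u(S)=\sum_{i\in S}u_i$, which we also call the *price* of $S$. The *deficit* of $S$ and the maximum deficit are
$$d_u(S)=v(S)-u(S),\qquad \Phi(u)=\max_{S\subseteq N}d_u(S).$$

**Definition 2.2 (Least core and nucleolus).** An *allocation* is a vector $u\ge0$ with $u(N)=1$. Let $\varepsilon^*$ be the minimum of $\Phi$ over allocations. The *least core* is the set of minimizers, and the *egalitarian least core* is its point of smallest $\ell_2$ norm. The *nucleolus* is the allocation that lexicographically minimizes the list of all deficits, sorted in decreasing order.

In running times, $b$ is a known bound on the bit length of the values and of any input prices. The failure probability is $\gamma\in(0,1/2)$.

## 3 Computing the Least Core

In this section queries return $v(S)$ exactly. The results apply equally to an estimated value function, provided it is monotone. Proofs are in Appendix A.

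### 3.1 Exact Separation via Best-First Search

Fix $u\ge0$ and let $P=\{i:u_i>0\}$. The *deletion tree* has a node for each sequence $\sigma=(i_1,\dots,i_d)$ of distinct members of $P$. A child appends one creator. Write $S_j=N\setminus\{i_1,\dots,i_j\}$ and $S_\sigma=S_d$.

Each non-root node receives an independent label, uniform on $\{1/M,2/M,\dots,1\}$ with $M=2n^2$. Labels are drawn when first needed. If $\xi_j$ is the label of $(i_1,\dots,i_j)$, define
$$\lambda(\sigma)=\max_{1\le j\le d}\Big\{u(S_{j-1})-\frac{u_{i_j}}{\xi_j}\Big\},\qquad \operatorname{key}(\sigma)=v(S_\sigma)-\lambda(\sigma).$$
At the root, $\lambda=-\infty$ and the key is $+\infty$. One can read $\lambda(\sigma)$ as a random guess at the lowest price to which $S_\sigma$ can be reduced without losing value.

**Algorithm 1 (Best-first deletion search).** Throughout, $\beta$ denotes the largest deficit of a coalition queried so far.

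1. Query $v(N)$. Open the roots of $12(n+1)$ independently labelled copies of the deletion tree.
2. While some open node has key greater than $\beta$, *expand* an open node of largest key: close it, query the coalitions of all its children, and open those children.
3. Return a queried coalition with deficit $\beta$.

**Theorem 3.1.** Let $v$ be monotone and $u\ge0$. With probability at least $0.85$, Algorithm 1 stops after $O(n^3k)$ value queries and returns a coalition of deficit $\Phi(u)$. The probability can be raised to $1-\gamma$ with $O(n^3k\log(1/\gamma))$ queries and time $k\cdot\mathrm{poly}(n,b,\log(1/\gamma))$. Neither version needs to know $k$.

For binary $v$, scaling the prices so that $u(N)<1$ makes the output a cheapest winning coalition. This is the max-violation oracle assumed in [14].

The theorem also has consequences outside credit assignment. It simulates a demand query to an XOR valuation by polynomially many value queries. It finds a minimum-weight term of an unknown monotone DNF from membership queries. It also finds a minimum-weight hitting set in time linear in the number of minimal hitting sets and polynomial in the input size. Listing those sets in output-polynomial time is impossible under the Exponential Time Hypothesis [18].

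### 3.2 The Egalitarian Least Core and the Nucleolus

**Theorem 3.2.** Given value queries to a monotone game, with probability at least $1-\gamma$ one can compute exactly

1. $\varepsilon^*$ and the egalitarian least core, with queries and time $k\cdot\mathrm{poly}(n,b,\log(1/\gamma))$;
2. the nucleolus, with queries and time $k^2\cdot\mathrm{poly}(n,b,\log(1/\gamma))$.

The first part combines Theorem 3.1 with the ellipsoid method. The second requires maximizing the deficit among coalitions whose payoff has not yet been fixed. The following lemma does this, using the bound on minimal coalitions a second time.

**Lemma 3.3.** Given $u\ge0$ and a nonzero $a\in\mathbb Q^N$, a maximizer of $d_u(S)$ subject to $a(S)\ne0$ can be found by solving $O(n^2k)$ unconstrained maximum-deficit problems. Each is for a monotone function with at most $k$ minimal coalitions.

### 3.3 Constraint Generation for Binary Value Functions

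For binary rewards, the constraint generation algorithm of [14] can be made exact by changing how it samples. It keeps a list $\mathcal L$ of MWCs and computes the egalitarian least core $u$ of the listed constraints. Call a coalition *covered* if it contains a member of $\mathcal L$.

A *probe from* $T\in\mathcal L$ starts at $S_0=N$. It deletes the creators of $P\setminus T$ one at a time, choosing each among those remaining with probability proportional to price. This gives a chain $S_0\supset S_1\supset\cdots$. For each $i\in N$, the probe then queries the first uncovered set among $S_0\setminus\{i\},S_1\setminus\{i\},\dots$, if there is one. A *sweep* makes one independent probe from each member of $\mathcal L$.

**Theorem 3.4.** Let $v$ be monotone and binary, and let $\mathcal L\neq\emptyset$. If some winning coalition is cheaper than every member of $\mathcal L$, a sweep finds an uncovered winning coalition with probability at least $1-1/e$. Consequently, constraint generation computes the egalitarian least core with probability at least $1-\gamma$ using $O(nk^2\log(k/\gamma))$ value queries in total.

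### 3.4 Lower Bounds

**Proposition 3.5.** Consider algorithms that succeed with probability at least $2/3$.

1. Finding a least-core allocation takes $\Omega(k)$ queries on a family of monotone binary games with $n=O(\log k)$.
2. Listing the MWCs, or computing the exact Shapley value, takes $\Omega(2^{n/2})$ queries on a family of monotone binary games with $k=n/2+2$.
3. Without monotonicity, finding a least-core allocation takes $2^{\Omega(n)}$ queries, even if only two coalitions have nonzero value.

Thus the first part of Theorem 3.2 cannot be improved to $k^{1-\Omega(1)}\mathrm{poly}(n)$ queries. The family in part 2 is Angluin's [2].

## 4 Sensitivity of Efficient Least Core Computation

Now queries return an estimate $\widehat v(S)$ with $|\widehat v(S)-v(S)|\le\eta$ for all $S$. The estimate need not be monotone or have a short description. The algorithm is given $\eta>0$ and an upper bound $k$ on the number of minimal coalitions of $v$. Deficits are measured in the true game $v$. Proofs are in Appendix B.

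**Theorem 4.1.** Using queries to $\widehat v$ and time $\mathrm{poly}(n,k,1/\eta,\log(1/\gamma))$, one can compute an allocation $u$ such that, with probability at least $1-\gamma$,
$$\Phi(u)\le\varepsilon^*+O(\eta\log n).$$

The theorem also covers games with many minimal coalitions, as long as they are uniformly close to a monotone game with few.

The separation routine behind Theorem 4.1 first uses a branching process to find a set whose symmetric difference with a nearly optimal coalition has price $O(\eta)$. That set may have no value, since it may omit a cheap but essential creator. The routine then repeatedly halves the price of the missing part. Each halving loses $O(\eta)$, and there are $O(\log n)$ halvings. No efficient algorithm avoids this accumulation.

**Theorem 4.2.** Fix an integer $\alpha\ge1$. Let $n$ be sufficiently large and let $n^{-1/4}\le\eta\le1/\log_2n$. For every randomized algorithm making at most $n^\alpha$ queries, there are monotone games $v,\widehat v$ with $\|v-\widehat v\|_\infty\le\eta$ such that $v$ has at most $n^3$ minimal coalitions and $\varepsilon^*=0$, but with probability $1-o(1)$ the algorithm's output satisfies
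$$\Phi(u)\ge\frac{\eta\log_2n}{4(\alpha+3)}.$$

In particular, for polynomial $k$, a vanishing loss can be guaranteed with polynomially many queries exactly when $\eta=o(1/\log n)$. With unlimited queries, $\eta=o(1)$ suffices.

## 5 Conclusions

In monotone games with few minimal coalitions, value queries suffice to compute the least core and the nucleolus, although they do not suffice to learn the game. Query efficiency amplifies errors in the reward model by a factor $\Theta(\log n)$. We have not optimized the powers of $n$ or the constants in Theorem 4.1. The optimal dependence on $n$ remains open, as does the existence of a deterministic polynomial-time algorithm.

## References

[1] D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

[2] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[3] D. Angluin and J. Chen. Learning a hidden hypergraph. *JMLR* 7, 2006.

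[4] M.-F. Balcan, A. Procaccia and Y. Zick. Learning cooperative games. *IJCAI*, 2015.

[5] E. Balkanski, U. Syed and S. Vassilvitskii. Statistical cost sharing. *NeurIPS*, 2017.

[6] J. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation* 123, 1995.

[7] L. Blumrosen and N. Nisan. On the computational power of demand queries. *SIAM J. Computing* 39, 2009.

[8] N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *JACM* 54, 2007.

[9] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS* 55, 1997.

[10] I. Gemp et al. Approximating the core via iterative coalition sampling. *AAMAS*, 2024.

[11] M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1, 1981.

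[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] M. Gupta and N. S. Manoj. An optimal algorithm for certifying monotone functions. arXiv:2204.01224, 2022.

[14] K. Harris, S. Prasad and A. Trockman. In-context credit assignment via the core. arXiv:2605.06920, 2026.

[15] A. Hassidim and Y. Singer. Submodular optimization under noise. *COLT*, 2017.

[16] D. Karger and C. Stein. A new approach to the minimum cut problem. *JACM* 43, 1996.

[17] H. Kera, T. Yamauchi and S. G. Nagarajan. Rethinking least-core computation in contextual-distractor games. arXiv:2610.06087, 2026.

[18] Y. Kobayashi, K. Kurita and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

[19] J. Könemann and J. Toth. A general framework for computing the nucleolus via dynamic programming. arXiv:2005.10853, 2020.

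[20] M. Maschler, B. Peleg and L. Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. *Mathematics of Operations Research* 4, 1979.

[21] T. Yan and A. Procaccia. If you like Shapley then you'll love the core. *AAAI*, 2021.

## A Appendix for Section 3: Computing the Least Core

### Proof of Theorem 3.1

The proof does not use the normalization of $v$. For any coalition $T$, call $\sigma$ a *$T$-node* if $T\subseteq S_\sigma$ and $\lambda(\sigma)<u(T)$.

**The $T$-nodes form a nearly critical branching process.** The root is a $T$-node. By the definition of $\lambda$, a child $(\sigma,i)$ with label $\xi$ is a $T$-node if and only if $\sigma$ is a $T$-node, $i\notin T$, and
$$\xi<\frac{u_i}{u(S_\sigma\setminus T)}.\tag{1}$$
Let $h=|P\setminus T|$. At a $T$-node of depth less than $h$, the right-hand sides of (1) sum to exactly $1$ over the eligible $i$. Also, $p-1/M\le\Pr[\xi<p]\le p$ for $p\in[0,1]$.

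Let $Z_d$ count the $T$-nodes at depth $d$ in one copy of the tree. Fix $d<h$ and condition on the labels up to depth $d$. Then $Z_{d+1}$ is a sum of independent Bernoulli variables whose total mean lies between $(1-\frac1{2n})Z_d$ and $Z_d$. Hence $\mathbb EZ_d\le1$ at every depth, and
$$\mathbb EZ_h\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12,\qquad \mathbb EZ_{d+1}^2\le\mathbb EZ_d^2+1.$$
So $\mathbb EZ_h^2\le n+1$, and by Cauchy–Schwarz,
$$\Pr[Z_h>0]\ge\frac{(\mathbb EZ_h)^2}{\mathbb EZ_h^2}\ge\frac1{4(n+1)}.\tag{2}$$

**Few nodes have a large key.** Call $\sigma$ *high* if $\operatorname{key}(\sigma)>\Phi(u)$. For a high node, choose a minimal $T\subseteq S_\sigma$ with $v(T)=v(S_\sigma)$. Then
$$\lambda(\sigma)<v(T)-\Phi(u)\le u(T),$$
so $\sigma$ is a $T$-node. Summing over $T\in\mathcal M$, depths and copies, the expected number of high nodes is at most $12(n+1)^2k$. With probability at least $0.9$, there are at most $120(n+1)^2k$ of them.

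**A path of high nodes reaches an optimum.** Fix $T^*$ with $d_u(T^*)=\Phi(u)$. Every $T^*$-node is high, because $v(S_\sigma)\ge v(T^*)$ and $\lambda(\sigma)<u(T^*)$. By (2), with probability at least $1-e^{-3}$, some copy has a $T^*$-node $\sigma^*$ of depth $|P\setminus T^*|$. Its coalition contains $T^*$ and has the same price, so its deficit is $\Phi(u)$. All its ancestors are $T^*$-nodes.

Both events hold with probability at least $0.85$. Assume they do. While $\beta<\Phi(u)$, the node $\sigma^*$ has not been opened, so one of its ancestors is open. That ancestor is high, so the search continues and expands a high node. Once $\beta=\Phi(u)$, the loop condition permits only high nodes to be expanded. The search therefore returns an optimum after at most $1+120n(n+1)^2k$ queries.

**Amplification.** Run an odd number $O(\log(1/\gamma))$ of independent executions in lockstep. Stop once a majority have halted, and return the best of their outputs. By Hoeffding's inequality, with probability at least $1-\gamma$ a majority of the executions satisfy both events. In that case we stop after $O(n^3k)$ queries per execution. Since two majorities intersect, some halted execution is correct.

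Keys have $\mathrm{poly}(n,b)$ bits and $k\le2^n$, so a priority queue gives the stated running time. ∎

### Proof of Lemma 3.3

We can maximize $d_u$ over any interval $\{S:A\subseteq S\subseteq B\}$ by solving one unconstrained problem. Restrict $v$ to subsets of $B$, set the prices on $A$ to zero, and add $A$ to the answer. The restriction has at most $k$ minimal coalitions.

Relabel so that the support of $a$ is $\{1,\dots,p\}$ and $u_1\le\dots\le u_p$. Partition the coalitions into the intervals
$$Q_r=\{S:\{1,\dots,r-1\}\subseteq S,\ r\notin S\}\quad(1\le r\le p),\qquad Q_{p+1}=\{S:\{1,\dots,p\}\subseteq S\}.$$
On $Q_{p+1}$ the value $a(S)$ is constant, so it suffices to record one maximizer.

For $r\le p$, find a maximizer $S^r$ over $Q_r$, with deficit $\phi_r$. Record $S^r$ and $S^r\cup\{r\}$. Both have deficit at least $\phi_r-u_r$, and at least one satisfies $a(S)\neq0$. It remains to consider those $S\in Q_r$ with $d_u(S)>\phi_r-u_r$. Call these *strong*.

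Let $S$ be strong, and let $T\subseteq S$ be minimal with $v(T)=v(S)$. Suppose some $j\in\{r+1,\dots,p\}$ lies in $S\setminus T$. Then $S\setminus\{j\}\in Q_r$ has deficit $d_u(S)+u_j>\phi_r$, a contradiction. So $S$ and $T$ have the same intersection with $\{r+1,\dots,p\}$. Strong coalitions therefore have at most $k$ distinct such intersections.

Branch on the membership of $r+1,\dots,p$ in order. At each branch, maximize over the corresponding interval, and discard the branch unless the maximizer is strong. At most $k$ branches survive at each depth, so we solve $O(nk)$ problems. Record the maximizer at each surviving leaf. Since $a(S)$ is constant on each leaf interval, the best recorded coalition with $a(S)\ne0$, over all $r$, is optimal. ∎

### Proof of Theorem 3.2

Give the $j$th call to Theorem 3.1 failure probability $\gamma/(2j^2)$. With probability at least $1-\gamma$, every call is correct and meets its time bound.

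We use the following standard facts ([11], and Chapters 4 and 6 of [12]). Suppose a rational polytope is given by an exact separation oracle and a bound on the bit length of each defining inequality. Then in oracle-polynomial time one can optimize a linear function over it, compute its affine hull, and minimize a convex quadratic over it to any prescribed number of bits.

**Part 1.** Theorem 3.1 separates the polytope
$$\{(u,\varepsilon):u\text{ is an allocation},\ 0\le\varepsilon\le1,\ d_u(S)\le\varepsilon\text{ for all }S\}.$$
We check the explicit constraints first, so the theorem is only called with $u\ge0$. This gives $\varepsilon^*$ with $\mathrm{poly}(n,b)$ calls.

The egalitarian point $u^e$ is the projection of the origin onto the affine hull of a face of the least core. It is therefore rational, with $\mathrm{poly}(n,b)$ bits. Every least-core point satisfies $\|u-u^e\|^2\le\|u\|^2-\|u^e\|^2$. So minimizing $\|u\|^2$ to polynomially many bits and rounding by continued fractions recovers $u^e$.

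**Part 2.** Let $X_0$ be the set of allocations. Given $X_{t-1}$, let $\mathcal F_t$ be the family of coalitions $S$ for which $u(S)$ is not constant on $X_{t-1}$. Set
$$\varepsilon_t=\min_{u\in X_{t-1}}\max_{S\in\mathcal F_t}d_u(S),$$
and let $X_t$ be the set of minimizers. The dimension drops at each stage, and the final point is the nucleolus [19, 20].

Compute a basis of the direction space of $X_{t-1}$. A coalition $S$ lies in $\mathcal F_t$ exactly when $a(S)\ne0$ for some basis vector $a$. Hence Lemma 3.3 separates the constraints of each stage.

It remains to bound the bit lengths. Consider the polytope of points $(u,e_1,\dots,e_t)\in X_0\times[-1,1]^t$ with $d_u(S)\le e_j$ for all $j\le t$ and $S\in\mathcal F_j$. The lexicographic minimum of $(e_1,\dots,e_t)$ is $(\varepsilon_1,\dots,\varepsilon_t)$, and it is attained at a vertex. So it has $\mathrm{poly}(n,b)$ bits, uniformly in $t$. The whole scheme thus makes $\mathrm{poly}(n,b)$ calls to Lemma 3.3.

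The same proof applies if one also requires $u_i\ge v(\{i\})$ for all $i$, provided such allocations exist. ∎

### Proof of Theorem 3.4

Let $T^*$ be a winning coalition cheaper than every member of $\mathcal L$. If $T\subseteq S_\sigma$, the random chain from $T$ begins with $\sigma=(i_1,\dots,i_d)$ with probability
$$\pi_T(\sigma)=\prod_{j=1}^d\frac{u_{i_j}}{u(S_{j-1})-u(T)}.$$
In particular, $\pi_T(\sigma)\ge\pi_{T^*}(\sigma)$ whenever $T\in\mathcal L$ and $T\cup T^*\subseteq S_\sigma$.

Call $\sigma$ *exposed* if $S_\sigma$ contains $T^*$, $S_\sigma$ is covered, and $S_\sigma\setminus\{i\}$ is uncovered for some $i\notin T^*$. A chain from $T^*$ starts covered. It ends at a set of price $u(T^*)$, which is uncovered. It therefore has an exposed prefix. Let $\Sigma$ be the set of exposed sequences with no exposed proper prefix. Then $\sum_{\sigma\in\Sigma}\pi_{T^*}(\sigma)=1$.

Assign each $\sigma\in\Sigma$ to some $T\in\mathcal L$ with $T\subseteq S_\sigma$. If the probe from $T$ begins with $\sigma$, its query for the corresponding $i$ is an uncovered superset of $S_\sigma\setminus\{i\}\supseteq T^*$, so the probe succeeds. These events are disjoint for distinct $\sigma$ assigned to the same $T$. The success probabilities $p_T$ of the probes thus sum to at least $1$, and a sweep fails with probability $\prod_T(1-p_T)\le1/e$.

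For constraint generation, initialize $\mathcal L$ by greedily reducing $N$ to an MWC, using $n$ queries. In each round, compute $u$ and run $\lceil\ln(2|\mathcal L|^2/\gamma)\rceil$ sweeps. If an uncovered winning coalition is found, reduce it to an MWC, which is necessarily new, and add it to $\mathcal L$. Otherwise stop.

There are at most $k$ rounds, and each sweep costs at most $nk$ queries. The probability of stopping while a cheaper winning coalition exists is at most $\sum_j\gamma/(2j^2)<\gamma$. If none exists, $u$ satisfies every constraint at the optimal deficit of the restricted problem. That deficit then equals $\varepsilon^*$. Moreover, $u$ lies in the least core and has minimum norm in a superset of it. ∎

### Proof of Proposition 3.5

**Part 1.** Let $n=2r$ with $r\ge2$, and choose $T$ uniformly among sets of size $r-1$. A coalition wins if it has size at least $r$ or equals $T$. Then $k=\Theta(\binom{2r}{r})$.

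Give everyone $1/(2r+1)$, and give the remaining $1/(2r+1)$ to a member of $T$. This pays every winning coalition at least $r/(2r+1)$, so every least-core allocation $u$ does too. Averaging over the $r$-subsets of $N\setminus T$ gives $u(N\setminus T)\ge(r+1)/(2r+1)$. Since also $u(T)\ge r/(2r+1)$, all these inequalities are tight. Each creator outside $T$ therefore receives $1/(2r+1)<1/n$, and a highest-paid creator belongs to $T$.

Run a $Q$-query algorithm on the game $\mathbf 1[|S|\ge r]$, which differs from ours only at $T$. It queries $T$ with probability at most $Q/\binom{2r}{r-1}$. The first highest-paid creator in its output lies in $T$ with probability less than $1/2$. Success probability $2/3$ thus requires $Q\ge\frac16\binom{2r}{r-1}=\Omega(k)$.

**Part 2.** Split $N$ into $n/2\ge2$ pairs, and let $T$ contain one random member of each pair. A coalition wins if it contains a pair or equals $T$. This game is monotone and has $k=n/2+2$. It differs only at $T$ from the game whose MWCs are the pairs, so identifying $T$ takes $\Omega(2^{n/2})$ queries. The list of MWCs reveals $T$. So does the Shapley value, which exceeds $1/n$ exactly on $T$.

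**Part 3.** Let only $N$ and a random set $T$ of size $n/4$ have value $1$. Every least-core allocation is supported on $T$. The argument of part 1 gives $Q=\Omega(\binom n{n/4})$. ∎

## B Appendix for Section 4: Sensitivity of Efficient Least Core Computation

Throughout, prices satisfy $u\ge0$ and $u(N)\le1$. For $\ell\le1$, define
$$c_u(\ell)=\min\{u(T):v(T)\ge\ell\},\qquad \mathcal M_\ell=\{T\in\mathcal M:v(T)\ge\ell-2\eta\}.$$
Say that $S$ *passes at level $\ell$* if $\widehat v(S)\ge\ell-\eta$. Every superset of a coalition of value at least $\ell$ passes. Every passing set contains a member of $\mathcal M_\ell$.

We use the Chernoff bound $\Pr[X<\mu/2]\le e^{-\mu/8}$ for binomial $X$ with $\mathbb EX\ge\mu$.

### B.1 Testing and Locating Cheap Coalitions

**Lemma B.1.** For $D>0$, there is a procedure $\mathrm{Test}(u,\ell,D)$ making $O(k\log(1/\gamma))$ queries that, with probability at least $1-\gamma$, accepts if $c_u(\ell)\le D$ and rejects if $c_u(\ell-2\eta)>2D$.

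*Proof.* Form $S$ by including each $i$ independently with probability $(4k)^{-u_i/D}$. Then $\Pr[T\subseteq S]=(4k)^{-u(T)/D}$. In the first case, $S$ passes with probability at least $1/(4k)$. In the second, it passes with probability at most $k(4k)^{-2}=1/(16k)$. Repeated sampling distinguishes the two cases. ∎

**Lemma B.2.** For $c\in[0,1]$ and $\Delta\in(0,1]$, there is a procedure $\mathrm{Locate}(u,\ell,c,\Delta)$ that runs in time $\mathrm{poly}(n,k,1/\Delta,\log(1/\gamma))$ and outputs a list of coalitions. Suppose
$$v(T^*)\ge\ell,\qquad u(T^*)\le c,\qquad c_u(\ell-2\eta)\ge c-\Delta.\tag{3}$$
Then with probability at least $1-\gamma$, some listed $C$ has $u(C\setminus T^*)\le66\Delta$ and $u(T^*\setminus C)\le66\Delta$.

*Proof.* Let $m$ be the least positive integer with $e^{\Delta m}\ge10^4nk(m+1)$. Set
$$\Lambda=\Delta m,\qquad W=32n(m+1),\qquad q=1-c/2\in[1/2,1].$$
Both $m$ and $e^\Lambda$ are polynomial in $n,k,1/\Delta$, and $Wke^{-\Lambda}<0.01$.

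A *random letter* equals $i\in N$ with probability $u_i/2$, and is blank otherwise. A word *avoids* $T$ if none of its letters is in $T$. A word *passes* if deleting its letters from $N$ leaves a set that passes at level $\ell$.

The process $\mathrm{Grow}(z)$ starts from a word $z$ and runs for $m$ generations. Each current word makes two attempts with probability $1/q-1$, and one attempt otherwise. An attempt appends a fresh random letter. The result joins the next generation if it passes.

**The procedure.** Run $\mathrm{Grow}$ from the empty word $W$ times. For every resulting word $z$ of length $m$, run $\mathrm{Grow}(z)$ another $W$ times. Let $Y_z$ collect the suffixes $y$ of the resulting words $zy$ of length $2m$. Solve
$$\max\Big\{\sum_iu_ix_i:\ x\in[0,1]^N,\ \ \sum_i\#_i(y)\,x_i\le8\Lambda\ \text{ for all }y\in Y_z\Big\},\tag{4}$$
where $\#_i(y)$ counts the occurrences of $i$ in $y$. Add $C_z=\{i:x_i\ge1/2\}$ to the list. For the analysis, assume (3).

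**Population size.** Each word makes $1/q$ attempts in expectation. So for any set $\mathcal Y$ of words of length $j\geq1$,
$$\mathbb E\,\#\{zy\text{ in generation }j:\ y\in\mathcal Y\}\le q^{-j}\Pr[y\in\mathcal Y\text{ and }zy\text{ passes}],\tag{5}$$
where on the right $y$ has independent random letters. A passing word avoids some $T\in\mathcal M_\ell$. By (3), a letter avoids such a $T$ with probability
$$1-u(T)/2\le q+\Delta/2\le q(1+\Delta).$$
Every generation therefore has expected size at most $ke^\Lambda$.

**Survival.** Suppose $z$ avoids $T^*$. Its descendants that avoid $T^*$ always pass. They form a Galton–Watson process with at most two children per node and mean $(1-u(T^*)/2)/q\ge1$. After thinning to mean $1$, the offspring variance is at most $1$. The second-moment argument in (2) shows that the process reaches generation $m$ with probability at least $1/(m+1)$. Call such a run *surviving*.

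Given the shape of this Galton–Watson tree, its letters are independent random letters conditioned to avoid $T^*$. In a surviving run, take the leftmost word of the tree in generation $m$, and call its appended part the *clean suffix*. Its $m$ letters are independent, and each equals any given $i\notin T^*$ with probability at least $u_i/2$. Among $W$ runs, at least $16n$ survive, except with probability $e^{-4n}$.

**The first stage excludes distant coalitions.** Let $z$ be the clean suffix of the first surviving run from the empty word. If $u(T\setminus T^*)>2\Delta$, then $z$ avoids $T$ with probability at most $(1-\Delta)^m\le e^{-\Lambda}$. So except with probability $ke^{-\Lambda}$, every $T\in\mathcal M_\ell$ avoided by $z$ has $u(T\setminus T^*)\le2\Delta$, and hence
$$u(T^*\setminus T)=u(T^*)-u(T)+u(T\setminus T^*)\le3\Delta.\tag{6}$$
Fix such a $z$.

**The indicator of $T^*$ is feasible for (4).** Let $H(y)=\sum_{i\in T^*}\#_i(y)$. For $T\in\mathcal M_\ell$ avoided by $z$, and a random word $y$ of length $m$, inequality (6) gives
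$$\mathbb E\big[e^{H(y)}\mathbf 1\{y\text{ avoids }T\}\big]=\Big(1-\frac{u(T)}2+(e-1)\frac{u(T^*\setminus T)}2\Big)^m\le q^m(1+7\Delta)^m\le q^me^{7\Lambda}.$$
By Markov's inequality and (5), the expected number of $y\in Y_z$ with $H(y)>8\Lambda$ is at most $Wke^{-\Lambda}<0.01$. So the indicator is feasible with probability at least $0.99$.

**Feasible points put little weight outside $T^*$.** Consider the clean suffixes of the first $16n$ surviving runs from $z$. A creator $i\notin T^*$ with $u_i\ge\Delta/n$ occurs in them at least $8nmu_i\ge8\Lambda$ times in expectation. Except with probability $ne^{-\Lambda}$, every such $i$ occurs at least $4nmu_i$ times. Adding the $16n$ corresponding constraints of (4) gives
$$4nm\sum_{i\notin T^*,\ u_i\ge\Delta/n}u_ix_i\le128n\Lambda.$$
The remaining creators outside $T^*$ have total price at most $\Delta$. Thus $\sum_{i\notin T^*}u_ix_i\le33\Delta$ for every feasible $x$.

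An optimal $x$ has objective value at least $u(T^*)$, so also $\sum_{i\in T^*}u_i(1-x_i)\le33\Delta$. Rounding at $1/2$ gives both claimed bounds for $C_z$.

The failure probabilities above sum to less than $0.1$. Under (3), the expected number of attempts over both stages is at most a known polynomial in $n,k,1/\Delta$. Abort at ten times that bound. This enforces the running time even when (3) fails, and leaves success probability at least $0.8$ when it holds. Finally, repeat $O(\log(1/\gamma))$ times and merge the lists. ∎

### B.2 Approximate Separation

**Lemma B.3.** Given $u$, in time $\mathrm{poly}(n,k,1/\eta,\log(1/\gamma))$ one can find, with probability at least $1-\gamma$, a coalition $S$ with $d_u(S)\ge\Phi(u)-O(\eta\log n)$.

*Proof.* Assume $\eta\le1/528$, since otherwise $S=\emptyset$ suffices. We make polynomially many calls to Lemmas B.1 and B.2. After reducing their failure probabilities, we may assume that all their guarantees hold.

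Let $u^C$ be $u$ with the prices on $C$ set to zero. Call a triple $(C,\ell,D)$ *valid* if $c_{u^C}(\ell)\le D$. Its *score* is $\ell-u(C)$.

**Initialization.** For all $\ell,c\in(\eta\mathbb Z\cap[0,1])\cup\{1\}$, run $\mathrm{Locate}(u,\ell,c,4\eta)$. For every listed $C$, run $\mathrm{Test}(u^C,\ell,264\eta)$. Choose an accepted pair $(C,\ell)$ maximizing $\ell-u(C)$.

Let $T^*$ maximize $d_u$. One of the grid pairs satisfies
$$v(T^*)-\eta\le\ell\le v(T^*),\qquad u(T^*)\le c\le u(T^*)+\eta.$$
For this pair, optimality of $T^*$ shows that every $T$ with $v(T)\ge\ell-2\eta$ has $u(T)\ge u(T^*)-3\eta\ge c-4\eta$. So (3) holds. The set $C$ provided by Lemma B.2 has $u^C(T^*)\le264\eta$, so it is accepted. It also satisfies $\ell-u(C)\ge\Phi(u)-265\eta$.

For the pair actually chosen, Lemma B.1 now shows that $(C,\ell-2\eta,528\eta)$ is valid. Its score is at least $\Phi(u)-267\eta$.

**Halving.** Let $(C,\ell,D)$ be valid with $D\le1$. Put $\Delta=D/264$, and for $0\le j\le528$ put
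$$\ell_j=\ell-2j\eta,\qquad c_j=c_{u^C}(\ell_j).$$
Run $\mathrm{Locate}(u^C,\ell_j,c,\Delta)$ for all $j\le527$ and all multiples $c$ of $\Delta/2$ in $[0,D]$. Choose any listed $C'$ such that $u^C(C')\le2D$ and $\mathrm{Test}(u^{C\cup C'},\ell_{527},D/4)$ accepts.

Such a $C'$ exists. The numbers $c_j$ are nonincreasing and lie in $[0,D]$, so $c_j-c_{j+1}\le D/528=\Delta/2$ for some $j\le527$. Round this $c_j$ up to a multiple $c$ of $\Delta/2$, and let $T$ attain $c_j$. Then (3) holds for $T$, with prices $u^C$ and level $\ell_j$. Lemma B.2 lists a set $C'$ with
$$u^C(T\setminus C')\le66\Delta=D/4,\qquad u^C(C')\le D+D/4.$$
This set meets both requirements.

For any choice of $C'$ meeting the requirements, Lemma B.1 shows that $(C\cup C',\ell_{528},D/2)$ is valid. The score decreases by at most $1056\eta+2D$.

**Termination.** After $\lceil\log_2(528n)\rceil$ halvings we have $D\le\eta/n$. All calls used $\Delta=\Omega(\eta/n)$. The successive values of $D$ sum to $O(\eta)$, so the final score is at least $\Phi(u)-O(\eta\log n)$.

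Return $S=C\cup\{i:u_i\le D\}$. By validity, some $T$ has $v(T)\ge\ell$ and $u(T\setminus C)\le D$. Hence $T\subseteq S$, and $d_u(S)\ge\ell-u(C)-\eta$. ∎

### Proof of Theorem 4.1

Run the Hedge algorithm [9] with one expert per creator. In round $t$ it proposes an allocation $u^t$. Obtain $S^t$ from Lemma B.3, and give gain $1$ to the members of $S^t$ and gain $0$ to the others. For $\tau=O(\eta^{-2}\log n)$ rounds, the regret bound of Hedge states that every allocation $u^*$ satisfies
$$\frac1\tau\sum_tu^t(S^t)\ge\frac1\tau\sum_tu^*(S^t)-\eta.$$
Give each call to Lemma B.3 failure probability $\gamma/\tau$, and return the average $\bar u$ of the $u^t$. Take $u^*$ in the least core. By convexity of $\Phi$,
$$\Phi(\bar u)\le\frac1\tau\sum_td_{u^t}(S^t)+O(\eta\log n)\le\frac1\tau\sum_td_{u^*}(S^t)+O(\eta\log n)\le\varepsilon^*+O(\eta\log n).\qquad∎$$

### Proof of Theorem 4.2

**The game.** Set
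$$\rho=2^{\alpha+3},\qquad s=\lceil\log_2n\rceil,\qquad L=\Big\lfloor\frac{\log_2n}{3(\alpha+3)}\Big\rfloor,\qquad p_j=n^{-1/3}\rho^{-(j-1)}\quad(1\le j\le L).$$
Then $p_L\ge n^{-2/3}$ and $L\eta\le1/3$. Draw independent uniform $\theta_i\in[0,1]$ and let $J_j=\{i:\theta_i\le p_j\}$, so that $J_1\supseteq\dots\supseteq J_L$. Independently, draw uniformly random subsets $B_1,\dots,B_{n^2}$ of $N$. Put $v(N)=1$, and for $S\ne N$ put
$$v(S)=\eta\cdot\#\{j:\ J_j\cap B_t\subseteq S\text{ for some }t\}.$$
Because the $J_j$ are nested, this is the largest value $(L+1-j)\eta$ over pairs $(j,t)$ with $J_j\cap B_t\subseteq S$, or $0$ if there is no such pair. So $v$ is monotone and has at most $Ln^2+2\le n^3$ minimal coalitions.

By Chernoff bounds, with probability $1-o(1)$ we have $|J_L|\ge n^{1/3}/2$ and $|J_L\cap B_t|\ge|J_L|/3$ for every $t$. On this event $v(\emptyset)=0$. Moreover, the uniform allocation on $J_L$ pays at least $1/3\ge L\eta$ to every coalition of positive value, and pays $1$ to $N$. Hence $\varepsilon^*=0$.

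**A symmetric approximation.** Put $g(N)=1$, and for $S\ne N$ put
$$g(S)=\eta\cdot\#\{j:\ |N\setminus S|\,p_j\le s\}.$$
This function is monotone, has $g(\emptyset)=0$, and does not depend on the random choices. Fix $S\ne N$, and write $X=N\setminus S$ and $\mu_j=|X|p_j$. Index $j$ is counted by $v(S)$ exactly when $X\cap J_j\cap B_t=\emptyset$ for some $t$.

- Suppose $\mu_j\le s/\rho$. Then $\Pr[|X\cap J_j|\ge s]\le(e/\rho)^s\le n^{-\alpha-1}$. If $|X\cap J_j|<s$, each $B_t$ misses $X\cap J_j$ with probability at least $1/n$. So $j$ is counted except with probability $n^{-\alpha-1}+e^{-n}$.
- Suppose $\mu_j\ge s\rho$. Then $j$ is counted with probability at most $n^2(1-p_j/2)^{|X|}\le n^2e^{-s\rho/2}\le n^{-\alpha-1}$.

At most one index has $\mu_j\in(s/\rho,s]$, and it is counted by $g$. At most one has $\mu_j\in(s,s\rho)$, and it is not counted by $g$. These two indices can only cause discrepancies of opposite signs. Therefore
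$$\Pr\big[|v(S)-g(S)|>\eta\big]\le2Ln^{-\alpha-1}.\tag{7}$$

Define $\widehat v(S)$ to be the median of $v(S)-\eta$, $g(S)$ and $v(S)+\eta$. This function is monotone, lies between $v$ and $g$, and is within $\eta$ of $v$. It equals $g(S)$ whenever $|v(S)-g(S)|\le\eta$.

**The algorithm learns nothing.** Run the algorithm with oracle $g$. Its queries and its output $u$ are independent of the sets $J_j$ and $B_t$. By (7), the run with oracle $\widehat v$ and the same internal randomness is identical, except with probability $2L/n$.

Independence gives $\mathbb E\,u(J_1)=n^{-1/3}$. By Markov's inequality, $u(J_1)\le\eta$ except with probability $n^{-1/12}$. On the other hand, $v(J_1)\ge L\eta$. So with probability $1-o(1)$, we have both $\varepsilon^*=0$ and
$$\Phi(u)\ge(L-1)\eta\ge\frac{\eta\log_2n}{4(\alpha+3)}.$$
Averaging over the random construction gives a fixed pair $v,\widehat v$ with the stated properties. ∎
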